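\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}_{n,T,\alpha}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\conv}{conv}

\title{The Phase Diagram of User-Level Locally Private Estimation\\
for Bounded Density Classes of Polynomial Entropy}
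\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ users holds $T$ observations from a density and releases an $\alpha$-locally private message, where $\alpha\le1$ and sequential interaction is allowed. Kent, Berrett and Yu showed that metric entropy governs the minimax risk when $T=\infty$, and suggested that it might also do so for finite $T$. We settle this for squared $L_2$ loss and classes of densities that are bounded above and below and have entropy of order $\eps^{-1/\beta}$. For every $\beta>0$ and every $T$, we find up to logarithmic factors the smallest and the largest minimax rate of such a class, with and without convexity.

Write $\nu=n\alpha^2$. Every such class attains its infinite-$T$ rate $\nu^{-2\beta}$ exactly when $T\gtrsim\nu^{2\beta+1}$. Before this point, entropy determines the rate exponent of convex classes if and only if $\beta\ge1$ and $T\ge\nu^{\beta}$. For $1/2<\beta<1$, the hardest convex classes pass through an intermediate phase with rate $\nu^{1/2-\beta}T^{-1/2}$. For $\beta\le1/2$, or without convexity, changing $T$ by a constant factor can change the required number of users from exponential to linear in the entropy.
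\end{abstract}

\section{Introduction}

Without privacy constraints, the minimax rate of density estimation can be read off from metric entropy. For densities bounded above and below, with $\eps$-entropy $H(\eps)$ of polynomial order, accuracy $\eps$ requires about $H(\eps)/\eps^2$ observations, whatever the shape of the class \citep{LeCam,Birge,YB}. Under local differential privacy (LDP), sharp rates have mostly been obtained class by class, as for Sobolev and Besov balls \citep{DJW,BDKS,LCH}.

\citet{KBY} raise the prospect of an entropy theory for \emph{user-level} LDP, in which each user protects a sample of size $T$. They bound the risk at $T=\infty$ on both sides by covering numbers. For Sobolev densities of smoothness $\beta$ and finite $T$, they obtain the rate
\begin{equation}\label{eq:sobolev}
(nT\alpha^2)^{-\beta/(\beta+1)}\vee(n\alpha^2)^{-2\beta}
\end{equation}
up to logarithmic factors. In their conclusion they suggest that a general finite-$T$ procedure could show that user-level rates are determined by entropy alone. They also ask for further problems in which, as in their analysis of sparse means, grouping observations by user improves the rate. We resolve the first question for bounded density classes of polynomial entropy. The hardest of these classes provide answers to the second.

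Several general results precede ours. \citet{CR} give item-level bounds for arbitrary models through a decision-estimation coefficient. The sample sizes in their upper and lower bounds differ by the log-cardinality of the model, which here is a power of $1/\eps$. For PAC learning, \citet{GKM} show that $O(d/\alpha^2)$ users suffice when each has $\widetilde O(d^3/\eps^2)$ examples, where $d$ is the representation dimension. This concerns users who could each solve the problem alone, whereas most of our work is in the regime where they cannot. Rates for particular user-level problems are given by \citet{ALS} and \citet{Zhao}.

\subsection{General Setup}

User $i\in[n]$ holds $X^{(i)}_1,\dots,X^{(i)}_T$. All observations are independent with density $f$ on $[0,1]$. The user releases $Z^{(i)}\sim Q_i(\cdot\mid X^{(i)}_{1:T},Z^{(1:i-1)})$, where
\[
Q_i(\cdot\mid x,z)\le e^{\alpha}Q_i(\cdot\mid x',z)\qquad\text{for all }x,x'\in[0,1]^T\text{ and all }z.
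\]
Throughout, $0<\alpha\le1$ and $\nu=n\alpha^2$. With $\|\cdot\|$ the $L_2$ norm, define the minimax risk and the required number of users by
\[
\Risk(\F)=\inf_{Q,\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2,
\qquad n^*=n^*(\F,\eps,T,\alpha)=\min\{n:\Risk(\F)\le\eps^2\}.
\]
Let $N(\delta)$ be the smallest size of a $\delta$-net of $\F$ consisting of members of $\F$.

\begin{assumption}\label{ass}
There are $\beta>0$ and $B>1$ such that $B^{-1}\le f\le B$ for all $f\in\F$, and
\[
B^{-1}\delta^{-1/\beta}\le\log N(\delta)\le B\delta^{-1/\beta}\qquad\text{for }0<\delta\le1/B.
\]
\end{assumption}

Our results are expressed through
\[
H=\eps^{-1/\beta},\qquad h=T\eps^2,\qquad L=\log(1/\eps).
\]
Up to constants, $H$ is the information needed to locate $f$ at scale $\eps$, and $h$ bounds the information that one user's raw sample carries at that scale.

\subsection{Contributions}

Table~\ref{tab} gives the smallest and largest rates compatible with Assumption~\ref{ass}.

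\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline\hline
Class & Range of $T$ & Minimax rate\\ \hline
Easiest (convex or not), any $\beta$ & $T\le\nu^{2\beta+1}$ & $(\nu T)^{-\beta/(\beta+1)}$\\ \hline
Hardest convex, $\beta\ge1$ & $T\le\nu^{\beta}$ & $(\nu T^2)^{-\beta/(2\beta+1)}$\\
 & $\nu^{\beta}\le T\le\nu^{2\beta+1}$ & $(\nu T)^{-\beta/(\beta+1)}$\\ \hline
Hardest convex, $1/2<\beta<1$ & $T\le\nu^{2\beta-1}$ & $(\nu T^2)^{-(2\beta-1)/(4\beta-1)}$\\
 & $\nu^{2\beta-1}\le T\le\nu^{2\beta+1}$ & $\nu^{1/2-\beta}T^{-1/2}$\\ \hline
Hardest convex, $\beta\le1/2$ & $T\le\nu^{2\beta+1}$ & $T^{-2\beta/(2\beta+1)}\wedge(\log\nu)^{-2\beta}$\\
Hardest overall, any $\beta$ & $T\le\nu^{2\beta+1}$ & $T^{-2\beta/(2\beta+1)}\wedge(\log\nu)^{-2\beta}$\\ \hline
Every class, any $\beta$ & $T\ge\nu^{2\beta+1}$ & $\nu^{-2\beta}$\\ \hline
\end{tabular}
\caption{Extreme rates under Assumption~\ref{ass}, for large $\nu=n\alpha^2$ and up to powers of $\log\nu$.}\label{tab}
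\end{table}

\begin{itemize}
\item Section~\ref{sec:general} treats all classes satisfying Assumption~\ref{ass}. We show that \eqref{eq:sobolev} is always a lower bound, and that the infinite-$T$ rate is always reached at $T\asymp\nu^{2\beta+1}$. These results have no logarithmic factors.
\item Section~\ref{sec:convex} contains the main upper bound, for convex classes with $\beta>1/2$. Its procedure uses linear measurements to shorten a list of candidate densities until a single user's sample suffices to choose from it. It needs at most three rounds.
\item Section~\ref{sec:extremal} constructs classes attaining each row of the table. Each class depends only on $\beta$.
\end{itemize}

\subsection{Notation}

The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\beta$ and $B$. Results involving $\eps$ hold for all $\eps\le\eps_0(\beta,B)$, uniformly in $T$ and $\alpha$. We write $|\cdot|$ for the Euclidean norm and $\Ball$ for the unit ball of the Hilbert space at hand. The Gaussian width of a set $S$ in a Euclidean space is $w(S)=\E\sup_{u\in S}\ip{\gamma}{u}$, with $\gamma$ standard Gaussian.

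Put $\tau=\tanh(\alpha/2)\ge\alpha/3$. For $t\in[-1,1]$, let $\mathrm{RR}(t)$ denote a random sign with mean $\tau t$. Releasing $\mathrm{RR}(t)$ is $\alpha$-LDP because $(1+\tau)/(1-\tau)=e^\alpha$.

\section{General Classes}\label{sec:general}

\begin{theorem}\label{thm:general}
Let $\F$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] For every $T$, we have $\alpha^2n^*\gtrsim H\,(1\vee H/h)$.
\item[(ii)] There is a constant $C_*$ such that $\alpha^2n^*\lesssim H$ whenever $h\ge C_*H$. A non-interactive mechanism achieves this.
\item[(iii)] For every $T$, we have $\alpha^2n^*\le e^{CH}$.
\end{enumerate}
\end{theorem}

Upper bounds are proved in Appendix~\ref{app:upper} and lower bounds in Appendix~\ref{app:lower}. Solving (i) and (ii) for $\eps$ locates the last phase transition.

\begin{corollary}\label{cor:transition}
Under Assumption~\ref{ass}, for $\nu\ge C$,
\[
\nu^{-2\beta}\vee(\nu T)^{-\beta/(\beta+1)}\lesssim\Risk(\F)\lesssim\nu^{-2\beta}\vee T^{-2\beta/(2\beta+1)}.
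\]
In particular, along any sequence with $\nu\to\infty$, the risk is $O(\nu^{-2\beta})$ if and only if $T/\nu^{2\beta+1}$ is bounded away from zero.
\end{corollary}

Part (i) rests on the following inequality, which places no condition on the shape of the prior.

\begin{proposition}\label{prop:info}
Let $V$ take finitely many values, and let the users' inputs $W_1,\dots,W_n$ be i.i.d.\ given $V$. The transcript $Z$ of any $\alpha$-LDP mechanism satisfies, for an absolute constant $C$,
\[
I(V;Z)\le C\min\big\{\nu,\sqrt{\nu\,I(V;W_1)}\big\}.
\]
\end{proposition}

The proof predicts the transcript from an auxiliary raw sample. Conditioning on auxiliary observations is an old device in information-theoretic converses \citep[e.g.][]{Ozarow}. For log-concave priors, square-root bounds in terms of Fisher information appear in \citet{Aras}.

\subsection{Estimation Procedure}

The difficulty identified by \citet{KBY} is that users with slightly different estimates split their votes. We let each vote support all nearby candidates, using the random features of \citet{RR}.

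\begin{procedure}[\textsc{Select}$(\Net,\delta)$]
The input is a finite set $\Net$ of densities and a scale $\delta$.
\begin{enumerate}
\item User $i$ finds a minimiser $g_i$ of $\|g\|^2-2T^{-1}\sum_tg(X^{(i)}_t)$ over $g\in\Net$.
\item The user draws a standard Gaussian $\gamma_i$ in the span of $\Net$ and a uniform $\zeta_i\in[0,2\pi]$. With $\chi_i(g)=\cos\{\ip{\gamma_i}{g}/(8\delta)+\zeta_i\}$, the user releases $\gamma_i$, $\zeta_i$ and $\sigma_i=\mathrm{RR}(\chi_i(g_i))$.
\item The output is a maximiser of $\sum_i\sigma_i\chi_i(g)$ over $g\in\Net$.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:select}
Suppose that $f$ and the $M$ members of $\Net$ are densities bounded by $B$, that $f$ is within $\delta$ of $\Net$, and that $T\delta^2\ge3B\log(10M)$. With $n$ users, the output of \textsc{Select}$(\Net,\delta)$ is within $21\delta$ of $f$, except with probability at most $Me^{-n\tau^2/128}$.
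\end{lemma}

\subsection{Discussion}

The threshold $h\asymp H$ is the non-private sample size $T\asymp H/\eps^2$. Thus $O(H/\alpha^2)$ users suffice precisely when, up to constants, each of them could estimate $f$ alone. Theorem~\ref{thm:general} also gives $\min_T Tn^*\asymp H^2/(\alpha^2\eps^2)$. With the best grouping of observations, local privacy therefore multiplies the total sample size by $H/\alpha^2$ for every class satisfying Assumption~\ref{ass}.

\section{Convex Classes}\label{sec:convex}

For $\beta>1/2$, define
\[
\kappa=\max\Big\{1,\frac1{2\beta-1}\Big\},\qquad
U=\begin{cases}
H^{1+\kappa}/h^{2}, & h\le1,\\
H\,(H/h)^{\kappa}, & 1\le h\le H,\\
H, & h\ge H.
\end{cases}
\]

\begin{theorem}\label{thm:convex}
Let $\F$ be convex and satisfy Assumption~\ref{ass} with $\beta>1/2$. Then
\[
\alpha^2n^*\lesssim L^{C}\,U,
\]
and three rounds of interaction suffice. If $\beta>1$, two rounds suffice and
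\[
\alpha^2n^*\lesssim H+\frac{H^2}{h}\Big(1+\frac{L^2}{h}\Big).
\]
\end{theorem}

For $\beta>1$ and $h\ge L^2$, this matches Theorem~\ref{thm:general}(i) up to constants.

\subsection{Estimation Procedure}\label{sec:procedure}

By Theorem~\ref{thm:general}(ii) we may assume $h\le C_*H$. Fix a smallest $\eps$-net $\Net_0\subset\F$.

The first ingredient estimates $\int\psi f$ for a feature map $\psi:[0,1]\to\R^d$ with
\begin{equation}\label{eq:features}
\int|\psi|^2\le1,\qquad \int\ip{u}{\psi}^2\le\frac{|u|^2}{H}\ \text{ for all }u,\qquad \sup_x|\psi(x)|\le b\le\frac{2B}{\eps}.
\end{equation}
It localises and then refines, as in \citet{KBY}. The second step is a Gaussian form of the Euclidean mechanism of \citet{DJW}.

\begin{procedure}[\textsc{Measure}$(\psi)$]
Set $r=C(T^{-1/2}+bL/T)$.
\begin{enumerate}
\item Half of the users compute $\tilde f=\textsc{Select}(\Net_0,C\sqrt{H/T})$.
\item Each remaining user forms $Y_i=T^{-1}\sum_t\psi(X^{(i)}_t)-\int\psi\tilde f$ and $\bar Y_i=Y_i\mathbf 1\{|Y_i|\le r\}$. The user releases a standard Gaussian $\gamma_i\in\R^d$ and $\sigma_i=\mathrm{RR}(r^{-1}|\bar Y_i|\operatorname{sign}\ip{\gamma_i}{\bar Y_i})$.
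\item The output $y$ is $\int\psi\tilde f$ plus $\sqrt{\pi/2}\,r/\tau$ times the average of the vectors $\sigma_i\gamma_i$ from step 2.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:measure}
Fix $p>0$, on which the constants and $\eps_0$ may also depend. Suppose that Assumption~\ref{ass} and \eqref{eq:features} hold, that $h\le C_*H$ and that $\nu\ge CH$. For each $f\in\F$ there is an event $\Omega$ of probability at least $1-\eps^2$ such that, for every compact symmetric $S\subset\R^d$ and every $q\ge1$,
\[
\Big(\E\Big[\mathbf 1_\Omega\sup_{u\in S}\Big|\Big\langle y-\int\psi f,\,u\Big\rangle\Big|^q\Big]\Big)^{1/q}
\lesssim w(S)\big(r\sqrt{q/\nu}+\eps^p\big).
\]
\end{lemma}

The second ingredient supplies the features. An arbitrary convex class comes with no basis, so we build one from its entropy. The proof, in Appendix~\ref{app:aux}, adapts the dimension-halving method of Milman and Pisier \citep[see][]{Pisier}.

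\begin{lemma}\label{lem:blocks}
Let $E$ be a Euclidean space of dimension $2^Jm$, and let $K\subset\eps\Ball$ be compact, convex and symmetric. Suppose that, for every $j\ge1$, the set $K$ can be covered by $2^{2^jm}$ balls of radius $\eps2^{-j\beta}$. Then there is an orthogonal decomposition $E=E_0\oplus\dots\oplus E_J$ with $\dim E_j\le2^jm$, whose projections $\Pi_j$ satisfy
\[
w(\Pi_jK)\lesssim\eps\sqrt m\;2^{j(1/2-\beta)}(j+1)^2 .
\]
\end{lemma}

We apply this to
\[
K=(\conv\Net_0-\conv\Net_0)\cap\eps\Ball .
\]
Convexity gives $K\subset\F-\F$, which is covered by $N(\delta)^2$ balls of radius $2\delta$. Hence the hypothesis holds with $m=\lceil CH\rceil\ge H$. We take $E\subset L_2$ to be any subspace containing $\Net_0$ of dimension $2^Jm$, with $J$ as large as needed. Choose a cut-off $J_0\le J$ and weights $\lambda_0,\dots,\lambda_{J_0}$ with sum at most one, as follows.
\begin{itemize}
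\item If $\beta>1$, take $J_0=J$ and $\lambda_j=c\,2^{-j(\beta-1)}$.
\item If $1/2<\beta\le1$, take the least $J_0$ with $2^{J_0}\ge\{HL^6/(h\vee1)\}^{\kappa}$, and $\lambda_j=1/(J_0+1)$.
\end{itemize}
Put $a_j=\lambda_j/(2^jm)$, and let $(\varphi_{jk})_k$ be an orthonormal basis of $E_j$. Define
\[
\psi_0(x)=\big(a_j^{1/2}\varphi_{jk}(x)\big)_{j\le J_0,\,k},\qquad
Av=\big(a_j^{-1/2}\ip{v}{\varphi_{jk}}\big)_{j\le J_0,\,k}.
\]
These features may be very large on a small set, which we discard:
\[
G=\{x:|\psi_0(x)|\le2B/\eps\},\qquad \psi=\psi_0\mathbf 1_G .
\]
Then \eqref{eq:features} holds with $b=2B/\eps$, because $\sum_ja_j\dim E_j\le1$ and $a_j\le1/H$.

\begin{procedure}[\textsc{ConvexDensity}]\label{proc:convex}
Split the users into two equal groups.
\begin{enumerate}
\item The first group computes $y=\textsc{Measure}(\psi)$. For $g\in\Net_0$, set $d(g)=\sup_{u\in K}\ip{y-\int\psi g}{Au}$.
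\item If $\beta>1$, return a minimiser of $d$ over $\Net_0$.
\item Otherwise, let $\mathcal C=\{g\in\Net_0:d(g)\le2\eps^2\}$, and let $\Net_1\subset\mathcal C$ be a smallest $16\eps$-net of $\mathcal C$. If $\Net_1$ is empty, return any member of $\F$. If it has one member, return that member. In all other cases the second group computes and returns \textsc{Select}$(\Net_1,C\eps)$.
\end{enumerate}
\end{procedure}

Each user speaks once, releasing data-independent randomness and one randomised sign. The procedure is therefore $\alpha$-LDP.

\subsection{Discussion}

Steps 1 and 2 belong to the family of factorisation and projection mechanisms \citep{NTZ,BBNS,ENU}. The two thresholds in $\beta$ come from two series. Measuring block $j$ costs about $2^{j(1-\beta)}$, which is summable when $\beta>1$. Leaving it unmeasured contributes about $2^{j(1/2-\beta)}$ to the Gaussian width of what remains unknown, which is summable when $\beta>1/2$.

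Between these thresholds it is too costly to measure everything. We measure just enough to leave $e^{O(h)}$ candidates, and one user can then choose among them.

\section{Extremal Classes}\label{sec:extremal}

\begin{theorem}\label{thm:extremal}
Each of the following holds for some class that depends only on $\beta$ and satisfies Assumption~\ref{ass} with that $\beta$.
\begin{enumerate}
\item[(i)] For $\beta>0$: the class is convex, and $\alpha^2n^*\lesssim L^2H(1\vee H/h)$ for every $T$.
\item[(ii)] For $\beta>1/2$: the class is convex, and $\alpha^2n^*\gtrsim U$ for every $T$.
\item[(iii)] For $\beta>0$: we have $\alpha^2n^*\ge e^{cH}$ whenever $h\le cH$. If $\beta\le1/2$, the class can be taken convex.
\end{enumerate}
\end{theorem}

\subsection{Constructions}\label{sec:constructions}

Let $\mathcal H$ be a ball of mean-zero periodic $\beta$-H\"older functions, small enough that its members are bounded by $1/4$. The class in (i) is $1+\mathcal H$.

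The other classes have the form $1+\mathcal H+\mathcal V$. For each $j\ge1$ we take $D_j$ orthonormal mean-zero functions $\phi_{jk}$ supported on $[0,\omega_j]$, and put $R_j=\sqrt{\omega_j}/4$.
\begin{enumerate}
\item[(a)] For $\beta\ge1$, let $D_j=2^j$ and $\omega_j=2^{-2\beta j}$. The $\phi_{jk}$ are the normalised Haar functions on $D_j$ equal subintervals of $[0,\omega_j]$. Let $\mathcal V_j$ consist of the functions in their span that are bounded by $1/4$.
\item[(b)] For $1/2<\beta<1$, let $D_j=2^j$ and $\omega_j=2^{-(2\beta-1)j}$. The $\phi_{jk}$ are normalised Rademacher functions on $[0,\omega_j]$. Let $\mathcal V_j=\conv\{\pm R_j\phi_{jk}:k\le D_j\}$.
\item[(c)] For any $\beta>0$, let $D_j=2^{2^j}$ and $\omega_j=2^{-2\beta j}$, again with Rademacher functions. Let $\mathcal V_j=\{0\}\cup\{\pm R_j\phi_{jk}:k\le D_j\}$.
\end{enumerate}
Set $\mathcal V=\conv\bigcup_j\mathcal V_j$, except in case (c) with $\beta>1/2$, where $\mathcal V=\bigcup_j\mathcal V_j$. All the resulting densities take values in $[1/2,3/2]$.

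One lemma gives all three lower bounds. It is an Assouad-type argument in the manner of \citet{ACST} and \citet{KBY}. The additional factor $T\omega\wedge1$ reflects the chance that a user observes the informative region at all.

\begin{lemma}\label{lem:assouad}
Let $\phi_1,\dots,\phi_D$ be orthonormal, have mean zero and vanish outside a set of measure $\omega$. Let $1\le s\le D/2$ be an integer and let $a>0$. Suppose that $f_S=1+a\sum_{k\in S}\phi_k$ belongs to $\F$ and takes values in $[1/2,3/2]$ whenever $|S|\le s$. If $\Risk(\F)\le sa^2/32$, then
\[
\nu\gtrsim\frac{D}{(T\omega\wedge1)\{(1+2a^2)^T-1\}} .
\]
\end{lemma}

\subsection{Discussion}

Table~\ref{tab} follows by solving the bounds of Theorems~\ref{thm:general}, \ref{thm:convex} and~\ref{thm:extremal} for $\eps$. Only $\eps\gtrsim\nu^{-\beta}$ is relevant, so $L\lesssim\log\nu$. The three branches of $\nu=U$ give
\[
\eps^2=(\nu T^2)^{-2\beta/(4\beta+1+\kappa)},\qquad
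\eps^2=(\nu T^\kappa)^{-2\beta/(1+\kappa+2\beta\kappa)},\qquad
\eps^2=\nu^{-2\beta},
\]
and they meet at $T=\nu^{2\beta/(1+\kappa)}$ and $T=\nu^{2\beta+1}$. For the classes in Theorem~\ref{thm:extremal}(iii), accuracy $\eps$ requires $h\gtrsim H$ or $\log\nu\gtrsim H$, and parts (ii) and (iii) of Theorem~\ref{thm:general} give the matching upper bounds. Comparing the rows of the table yields the following.

\begin{corollary}\label{cor:determines}
Fix $\beta>0$ and $t\ge0$, and let $T=\lceil\nu^t\rceil$ with $\nu\to\infty$. The quantity $\log\Risk(\F)/\log\nu$ has a common limit for all classes satisfying Assumption~\ref{ass} with exponent $\beta$ if and only if $t\ge2\beta+1$. It has a common limit for all convex such classes if and only if
\[
t\ge2\beta+1,\qquad\text{or}\qquad\beta\ge1\ \text{ and }\ t\ge\beta .
\]
\end{corollary}

Taking $t=0$ shows that, in this setting, entropy never determines the item-level rate, even for convex classes with large $\beta$. The obstruction is a perturbation confined to a set of measure $\eps^2$. It disappears once $T\eps^2\ge1$, when a typical user has observations in that set.

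\begin{example}\label{ex:barron}
The intermediate phase also occurs for a classical class. For $1/2<\beta<1$, consider the Barron-type ball
\[
\F=\Big\{1+\sum_{k\ge1}\theta_k\sqrt2\cos(2\pi kx):\ \sum_{k\ge1}k^{\beta-1/2}|\theta_k|\le1/8\Big\}.
\]
For $\nu^{2\beta-1}\le T\le\nu^{2\beta+1}$, its minimax rate is $\nu^{1/2-\beta}T^{-1/2}$ up to logarithmic factors; see Appendix~\ref{app:lower}. In this range the risk decreases faster in $T$ than in $n$.
\end{example}

\section{Conclusions}

Under Assumption~\ref{ass}, entropy fixes the infinite-$T$ rate, the value of $T$ at which that rate is reached, and the best possible rate for smaller $T$. Corollary~\ref{cor:determines} states exactly when it fixes the rate exponent itself.

Three limitations remain. Where the easiest and hardest classes differ, we do not give a formula for the rate of each individual class. We have not determined which of the logarithmic factors are necessary. Our procedures search over nets and are not computationally efficient.

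\appendix
\section*{Appendices}

Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds. Appendix~\ref{app:aux} states the classical facts (F1)--(F5) that we use and proves Lemma~\ref{lem:blocks}.

\section{Proofs of the Upper Bounds}\label{app:upper}

It suffices throughout to obtain risk $O(\eps^2)$, since rescaling $\eps$ by a constant changes only the constants in our statements. Any two members of $\F$ are within distance $B$. Hence a failure event of probability $O(\eps^2)$ contributes $O(\eps^2)$ to the risk.

\subsection{Proof of Lemma \ref{lem:select}}

\step{Step 1: Local Estimates.}
Fix $g^*\in\Net$ with $\|g^*-f\|\le\delta$. If $g\in\Net$ has $\rho=\|g-g^*\|\ge4\delta$, then
\[
\|g-f\|^2-\|g^*-f\|^2\ge\rho^2-2\rho\delta\ge\rho^2/2 .
\]
So $g_i=g$ forces the sample mean of $g-g^*$ to exceed its expectation by $\rho^2/4$. The function $g-g^*$ is bounded by $B$ and has variance at most $B\rho^2$. By Bernstein's inequality, this has probability at most $\exp\{-3T\rho^2/(112B)\}\le\exp\{-T\delta^2/(3B)\}$. A union bound gives $\mathbb P(\|g_i-g^*\|\le4\delta)\ge0.9$.

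\step{Step 2: Voting.}
Averaging over $\zeta_i$ and then $\gamma_i$ gives
\[
\E[\sigma_i\chi_i(g)]=\frac\tau2\,\E\exp\Big(-\frac{\|g-g_i\|^2}{128\delta^2}\Big).
\]
For $g=g^*$ this is at least $(\tau/2)\,0.9\,e^{-1/8}$. If $\|g-g^*\|\ge20\delta$, it is at most $(\tau/2)(0.1+e^{-2})$. The gap exceeds $\tau/4$. The variables $\sigma_i\{\chi_i(g^*)-\chi_i(g)\}$ are independent and lie in $[-2,2]$. By Hoeffding's inequality, such a $g$ scores at least as highly as $g^*$ with probability at most $e^{-n\tau^2/128}$. A union bound finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:general}(ii) and (iii)}

Let $\Net_0$ be a smallest $\eps$-net, of size $M\le e^{BH}$.

For (ii), run \textsc{Select}$(\Net_0,\eps)$. Lemma~\ref{lem:select} applies when $h\ge C_*H$. If $\nu\ge CH$, the failure probability is at most $e^{-H}\le\eps^2$.

For (iii), assign $\lfloor n/M\rfloor$ users to each $g\in\Net_0$, and have them release $\mathrm{RR}(g(X^{(i)}_1)/B)$. This gives unbiased estimates $\hat\mu_g$ of $\ip fg$ with variance $O(M/\nu)$. The minimiser $\hat f$ of $\|g\|^2-2\hat\mu_g$ over $\Net_0$ satisfies
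\[
\E\|\hat f-f\|^2\le\eps^2+4\,\E\max_g|\hat\mu_g-\ip fg|\lesssim\eps^2+M/\sqrt\nu .
\]
So $\nu\ge M^2\eps^{-4}$ suffices.\qed

\subsection{Proof of Lemma \ref{lem:measure}}

\step{Step 1: Centring.}
Since $h\le C_*H$, the scale $\delta=C\sqrt{H/T}$ satisfies $\delta\ge\eps$ and $T\delta^2\ge3B\log(10|\Net_0|)$ for large $C$. By Lemma~\ref{lem:select}, the event $\Omega=\{\|\tilde f-f\|\le21\delta\}$ has probability at least $1-\eps^2$. Condition on a value of $\tilde f$ in $\Omega$. The second condition in \eqref{eq:features} gives
\[
|\E Y_i|=\Big|\int\psi(f-\tilde f)\Big|\le\|f-\tilde f\|/\sqrt H\lesssim T^{-1/2}.
\]

\step{Step 2: Truncation.}
For $X\sim f$ we have $\E|\psi(X)|^2\le B$, and $\operatorname{Var}\ip u{\psi(X)}\le B/H$ for every unit vector $u$. Apply (F2) with $t=(p+2)L$, which is at most $H$ for small $\eps$. With probability at least $1-\eps^{p+2}$,
\[
|Y_i-\E Y_i|\lesssim T^{-1/2}+\sqrt{t/(HT)}+bt/T\lesssim T^{-1/2}+bL/T .
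\]
Thus $\mathbb P(|Y_i|>r)\le\eps^{p+2}$ if the constant in $r$ is large enough. As $|Y_i|\le2b\le4B/\eps$, we get $|\E\bar Y_i-\E Y_i|\le\eps^p$.

\step{Step 3: Privatisation.}
For $v\ne0$ we have $\E[\gamma\operatorname{sign}\ip\gamma v]=\sqrt{2/\pi}\,v/|v|$. Hence $\E y=\int\psi\tilde f+\E\bar Y_i$, which is within $\eps^p$ of $\int\psi f$. By (F1), this bias contributes $O(\eps^pw(S))$ to the supremum.

For the fluctuation $y-\E y$, symmetrise with independent uniform signs $\eta_i$. This costs a factor of two in the $L_q$ norm. The vectors $\eta_i\sigma_i\gamma_i$ are independent standard Gaussians, so (F1) bounds the contribution by $O(\sqrt q\,r\,w(S)/(\tau\sqrt n))$.\qed

\subsection{Proof of Theorem \ref{thm:convex}}

We analyse Procedure~\ref{proc:convex}. Let $\Pi=\sum_{j\le J_0}\Pi_j$ and $\Pi^\perp=\sum_{j>J_0}\Pi_j$. Then $\ip{\psi_0(x)}{Au}=(\Pi u)(x)$. Define a seminorm and an error term by
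\[
\|v\|_*=\sup_{u\in K}\Big\langle\int\psi v,\,Au\Big\rangle=\sup_{u\in K}\int_Gv\,\Pi u,
\qquad
\Delta=\sup_{u\in K}\Big\langle y-\int\psi f,\,Au\Big\rangle .
\]
Fix $f_0\in\Net_0$ with $\|f-f_0\|\le\eps$. Then $\|f-f_0\|_*\le\eps^2$, and therefore
\begin{equation}\label{eq:disc}
d(f_0)\le\Delta+\eps^2,\qquad \|g-g'\|_*\le d(g)+d(g')\quad\text{for }g,g'\in\Net_0 .
\end{equation}

\step{Step 1: What the Measurements Distinguish.}
We claim that every $v\in\Net_0-\Net_0$ satisfies
\begin{equation}\label{eq:key}
\|v\|\le\max\big\{\eps,\ 4\|\Pi^\perp v\|,\ 2\|v\|_*/\eps\big\}.
\end{equation}
Suppose that $\|v\|$ exceeds the first two terms, and put $u=\eps v/\|v\|$. Then $u\in K$, $|u|\le B$ pointwise and $\|\Pi^\perp u\|\le\eps/4$. Since $\int|\psi_0|^2\le1$, the complement of $G$ has measure at most $\eps^2/(4B^2)$. Hence
\[
\int_Gu\,\Pi u=\|u\|^2-\int_{G^c}u^2-\int_Gu\,\Pi^\perp u\ge\eps^2-\frac{\eps^2}4-\frac{\eps^2}4 .
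\]
It follows that $\|v\|_*\ge(\|v\|/\eps)(\eps^2/2)$, which proves \eqref{eq:key}.

\step{Step 2: Measurement Error.}
By Lemma~\ref{lem:blocks},
\[
w(AK)\le\sum_{j\le J_0}a_j^{-1/2}w(\Pi_jK)\lesssim\eps H\Gamma,
\qquad
\Gamma=\sum_{j\le J_0}\lambda_j^{-1/2}2^{j(1-\beta)}(j+1)^2 .
\]
If $\beta>1$, then $\Gamma\lesssim\sum_j2^{-j(\beta-1)/2}(j+1)^2\lesssim1$. If $1/2<\beta\le1$, then $J_0\lesssim L$ and $\kappa(2-2\beta)=\kappa-1$, so
\begin{equation}\label{eq:Gamma}
\Gamma^2\lesssim L^7\,2^{J_0(2-2\beta)}\lesssim L^C\{H/(h\vee1)\}^{\kappa-1}.
\end{equation}
In both cases $w(AK)\le\eps^{-C}$, so we can fix $p$ with $\eps^pw(AK)\le\eps^3$. Also $r^2\asymp T^{-1}(1+L^2/h)$. Set
\[
\nu_0=\Gamma^2\,\frac{H^2}h\Big(1+\frac{L^2}h\Big).
\]
For $\nu\ge CH$, Lemma~\ref{lem:measure} with $S=AK$ gives
\begin{equation}\label{eq:Delta}
(\E[\Delta^q\mathbf 1_\Omega])^{1/q}\lesssim\eps^2\sqrt{q\nu_0/\nu}+\eps^3 .
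\end{equation}

\step{Step 3: The Case $\beta>1$.}
Here $\Pi^\perp=0$. The minimiser $\hat f$ of $d$ satisfies $\|\hat f-f_0\|_*\le2\Delta+2\eps^2$ by \eqref{eq:disc}. Then \eqref{eq:key} gives $\|\hat f-f_0\|\le4\eps+4\Delta/\eps$. By \eqref{eq:Delta} with $q=2$, the risk is $O(\eps^2)$ once $\nu\ge C(H+\nu_0)$. This is the second assertion of the theorem, and it implies the first when $\beta>1$.

\step{Step 4: The Size of the List When $1/2<\beta\le1$.}
By Lemma~\ref{lem:blocks} and the choice of $J_0$,
\begin{equation}\label{eq:residual}
w(\Pi^\perp K)^2\lesssim\eps^2H\,2^{-J_0/\kappa}(J_0+1)^4\lesssim\eps^2(h\vee1)/L^2 .
\end{equation}
For $g,g'\in\mathcal C$, inequalities \eqref{eq:disc} and \eqref{eq:key} give
\begin{equation}\label{eq:inlist}
\|g-g'\|\le\max\{8\eps,\ 4\|\Pi^\perp(g-g')\|\}.
\end{equation}
Consider a subset of $\mathcal C$ of diameter at most $\delta$, where $\delta\ge16\eps$. By convexity, a translate of it lies in $(\delta/\eps)K$. By \eqref{eq:residual} and Sudakov's inequality, it can be split into at most $\exp\{C(h\vee1)/L^2\}$ pieces whose images under $\Pi^\perp$ have diameter at most $\delta/8$. By \eqref{eq:inlist}, each piece has diameter at most $\delta/2$.

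Start from $\mathcal C$ with $\delta=B$. After $O(L)$ such halvings, all pieces have diameter below $16\eps$. Whenever $\mathcal C$ is non-empty, we conclude that
\begin{equation}\label{eq:list}
\log|\Net_1|\lesssim(h\vee1)/L .
\end{equation}

\step{Step 5: Conclusion for $1/2<\beta\le1$.}
Suppose that $\nu\ge C(H+L\nu_0)$. Markov's inequality and \eqref{eq:Delta} with $q=2L$ show that $\Delta\le\eps^2$ with probability at least $1-2\eps^2$. On this event $f_0\in\mathcal C$, so $f$ is within $17\eps$ of $\Net_1$.

If $h\le1$, then \eqref{eq:list} forces $|\Net_1|=1$ for small $\eps$, and we are done. If $h>1$, then $\log(10|\Net_1|)\lesssim h$. Lemma~\ref{lem:select} therefore applies with $\delta=C\eps$ to the second group, whose data are independent of $\Net_1$. Its failure probability is at most $\eps^2$, since $\Net_1\subset\Net_0$ and $\nu\ge CH$. The risk is thus $O(\eps^2)$.

Finally, \eqref{eq:Gamma} gives
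\[
H+L\nu_0\lesssim H+L^C\,\frac{H^2}{h\,(h\wedge1)}\Big(\frac H{h\vee1}\Big)^{\kappa-1}\lesssim L^CU ,
\]
which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:extremal}(i)}

The class $1+\mathcal H$ satisfies Assumption~\ref{ass} by (F5), and we may assume $h\le C_*H$. Let $\varphi_1,\dots,\varphi_m$ be the first $m=\lceil H\rceil$ trigonometric basis functions. Then $\psi=m^{-1/2}(\varphi_k)_{k\le m}$ satisfies \eqref{eq:features} with $b=\sqrt2$, so $r\lesssim L/\sqrt T$.

Let $y=\textsc{Measure}(\psi)$, and let $\hat f$ be the projection of $\sqrt m\sum_ky_k\varphi_k$ onto the closure of the class. By (F5) and Lemma~\ref{lem:measure} with $S=\Ball$ and $q=2$,
\[
\E\|\hat f-f\|^2\lesssim\eps^2+m^2\{L^2/(\nu T)+\eps^{2p}\}.
\]
For large $p$, this is $O(\eps^2)$ once $\nu\ge C(H+L^2H^2/h)$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Fix a reference input $x_0$. By privacy, $Q_i(\cdot\mid x,z^{(1:i-1)})$ has a density with respect to $Q_i(\cdot\mid x_0,z^{(1:i-1)})$ with values in $[e^{-\alpha},e^\alpha]$. Call it $q_i(z,x)$. If the inputs are i.i.d.\ with law $P$, then the law $M_P$ of the transcript has density
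\begin{equation}\label{eq:factor}
\prod_{i=1}^nPq_i(z),\qquad Pq_i(z)=\int q_i(z,x)\,\mathrm dP(x),
\end{equation}
with respect to its law when all inputs equal $x_0$.

\subsection{Proof of Proposition \ref{prop:info}}

\step{Step 1: The Linear Bound.}
By \eqref{eq:factor}, $\KL(M_P\|M_{P'})=\sum_i\E_{M_P}\log(Pq_i/P'q_i)$. The $i$th term is the divergence from $M_P$ to the law obtained by changing only user $i$'s input distribution to $P'$. The log-likelihood ratio of these two laws is bounded by $2\alpha$, so the term is at most $2\alpha(e^{2\alpha}-1)$. Hence $I(V;Z)\le C\nu$.

\step{Step 2: An Auxiliary Sample.}
Let $P_V$ be the law of $W_1$ given $V$. Let $W'$ consist of $k$ further draws from $P_V$, conditionally independent of $Z$ given $V$, and let $\hat P$ be their empirical measure. The probability measure $M_{\hat P}$ is a function of $W'$ alone. Therefore
\[
I(V;Z)\le I(V;W')+I(V;Z\mid W')\le k\,I(V;W_1)+\E\,\KL(M_{P_V}\|M_{\hat P}).
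\]
Fix $V$, $z$ and $i$. The ratio $u=\hat Pq_i(z)/P_Vq_i(z)$ has mean one and variance at most $C\alpha^2/k$, and $u\ge e^{-2}$. On this range, $-\log u\le1-u+e^4(u-1)^2/2$. Thus $\E(-\log u)\le C\alpha^2/k$. Summing over $i$ and integrating over $z$ and $V$ gives
\[
I(V;Z)\le k\,I(V;W_1)+C\nu/k\qquad\text{for every }k\ge1 .
\]
If $0<I(V;W_1)\le\nu$, take $k=\lceil\sqrt{\nu/I(V;W_1)}\,\rceil$. If $I(V;W_1)=0$, let $k\to\infty$. If $I(V;W_1)>\nu$, Step 1 suffices.\qed

\subsection{Proof of Theorem \ref{thm:general}(i)}

A maximal subset of $\F$ with pairwise distances above $4\eps$ has at least $N(4\eps)$ members. By Assumption~\ref{ass}, there is a constant $C_1$ with $N(4\eps)/N(C_1\eps)\ge e^{cH}$. So some ball of radius $C_1\eps$, centred at a point $f_*\in\F$, contains at least $e^{cH}$ of these members. Let $V$ be uniform on them.

For each such member $f$, we have $\KL(f\|f_*)\le B\|f-f_*\|^2\lesssim\eps^2$. Hence $I(V;W_1)\lesssim h$ for $W_1=X^{(1)}_{1:T}$. An estimator with risk at most $\eps^2(1+o(1))$ identifies $V$ with probability at least $2/3$, by Markov's inequality. Fano's inequality and Proposition~\ref{prop:info} now give
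\[
H\lesssim I(V;Z)\lesssim\min\{\nu,\sqrt{\nu h}\},
\]
which is the claim.\qed

\subsection{Proof of Lemma \ref{lem:assouad}}

Let $S$ be a uniformly random subset of $[D]$ of size $s-1$, and let $k$ be uniform outside $S$. Write $M_S$ for the law of the transcript under $f_S$.

\step{Step 1: Reduction to Testing.}
Take a mechanism and an estimator with risk at most $sa^2/16$, and put $\hat S=\{l:\ip{\hat f}{\phi_l}>a/2\}$. By Bessel's inequality, $\hat S$ misclassifies at most $s/4$ indices in expectation, under both $f_S$ and $f_{S\cup\{k\}}$.

Under $f_{S\cup\{k\}}$, the index $k$ is uniform among the $s$ active indices, so $\mathbb P(k\notin\hat S)\le1/4$. Under $f_S$, it is uniform among at least $s$ inactive indices, so $\mathbb P(k\in\hat S)\le1/4$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:testing}
\E_{S,k}\,\KL(M_S\|M_{S\cup\{k\}})\ge1/2 .
\end{equation}

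\step{Step 2: One User.}
Fix $S$, and let $\E_S$ denote expectation over one user's sample under $f_S$. The centred likelihood ratios
\[
\ell_k=\prod_{t=1}^T\Big(1+\frac{a\phi_k(X_t)}{f_S(X_t)}\Big)-1
\]
satisfy $\E_S\ell_k=0$ and $\E_S\ell_k\ell_l=(1+a^2\Sigma_{kl})^T-1$, where $\Sigma_{kl}=\int\phi_k\phi_l/f_S$. The matrix $\Sigma$ has operator norm at most $2$. Its $u$th entrywise power is a principal submatrix of $\Sigma^{\otimes u}$, and so has norm at most $2^u$. By the binomial theorem, the Gram matrix of the $\ell_k$ has norm at most $\Lambda=(1+2a^2)^T-1$.

All the $\ell_k$ vanish unless some observation falls in the common support. This event $\Omega'$ has probability at most $1\wedge(3T\omega/2)$. Fix a user and the earlier messages, and let $q(z,\cdot)$ be the density of that user's channel. Then
\[
\sum_{k\notin S}\big(\E_S[\ell_k\,q]\big)^2
=\sum_{k\notin S}\big(\E_S[\ell_k(q-1)\mathbf 1_{\Omega'}]\big)^2
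\le\Lambda(e^\alpha-1)^2\,\mathbb P_S(\Omega').
\]
Here $\E_S[\ell_kq]$ is the difference between the message densities under $f_{S\cup\{k\}}$ and $f_S$. Both densities are at least $e^{-\alpha}$ with respect to a probability measure. Bounding each Kullback--Leibler divergence by the $\chi^2$ divergence, their sum over $k$ is $O(\alpha^2\Lambda(T\omega\wedge1))$.

\step{Step 3: All Users.}
In the chain rule for $\KL(M_S\|M_{S\cup\{k\}})$, the earlier messages are averaged under $M_S$, which does not depend on $k$. Step 2 therefore gives
\[
\sum_{k\notin S}\KL(M_S\|M_{S\cup\{k\}})\lesssim\nu\Lambda(T\omega\wedge1).
\]
Divide by $D-s+1\ge D/2$ and compare with \eqref{eq:testing}.\qed

\subsection{Proof of Theorem \ref{thm:extremal}(ii) and (iii)}

\step{Step 1: Entropy of the Constructions.}
Since $0\in\mathcal V$, each class contains $1+\mathcal H$. This gives the lower entropy bound. For the upper bound, it suffices to cover $\mathcal V$ by $\exp(C2^l)$ balls of radius $C2^{-\beta l}$ for every $l\ge1$.

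In cases (a) and (b) we have $\mathcal V\subset\sum_j\mathcal V_j$. We cover $\mathcal V_j$ by $2^{k_j}$ balls of radius $\rho_j$, as follows.
\begin{itemize}
\item For $j\le l$, take $k_j=2^j\lceil1+2\beta(l-j)\rceil$. The volume bound in case (a), and (F4) in case (b), give $\rho_j\lesssim2^{-\beta j}2^{-k_j/2^j}\le2^{-\beta l}2^{-\beta(l-j)}$.
\item For $j>l$ in case (a), take $k_j=0$ and $\rho_j=R_j\lesssim2^{-\beta j}$.
\item For $j>l$ in case (b), put $\eta=\beta-1/2$ and $k_j=\lfloor2^{l-\eta(j-l)}\rfloor$. Use (F4) if $k_j\ge1$, and $\rho_j=R_j$ otherwise. Either way, $\rho_j\lesssim2^{-\beta l}2^{-\eta(j-l)/2}\sqrt{j-l+1}$.
\end{itemize}
Then $\sum_jk_j\lesssim2^l$ and $\sum_j\rho_j\lesssim2^{-\beta l}$, as required.

In case (c) with $\beta>1/2$, the set $\bigcup_{j\le l}\mathcal V_j$ is itself a suitable net. If $\beta\le1/2$, every point of $\mathcal V$ is within $R_l$ of $\mathcal V'=\conv\bigcup_{j\le l}\mathcal V_j$. A union bound gives $\E\max_{j\le l,\,k}2^{-j/2}|\ip\gamma{\phi_{jk}}|\lesssim1$. Hence
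\[
w(\mathcal V')\lesssim\max_{j\le l}2^{j/2}R_j\lesssim2^{l(1/2-\beta)},
\]
and Sudakov's inequality at radius $2^{-\beta l}$ provides the cover.

\step{Step 2: Case (a).}
Here $\kappa=1$, and for $h\ge1$ the claim follows from Theorem~\ref{thm:general}(i). Let $h\le1$, and take the largest $j$ with $\omega_j\ge1024\eps^2$. Apply Lemma~\ref{lem:assouad} with $D=D_j\asymp H$, $s=D/2$ and $a^2=\omega_j/(16D)$. Then $sa^2/32\ge\eps^2$, $T\omega_j\asymp h$ and $Ta^2\asymp h/H\le1$. The lemma gives $\nu\gtrsim H^2/h^2$.

\step{Step 3: Case (b).}
If $h\ge cH$, then $U\lesssim H$ and Theorem~\ref{thm:general}(i) applies. Otherwise put $s=\lceil h\rceil$, and take the largest $j$ with $R_j^2\ge32s\eps^2$. Such a $j$ exists because $H\eps^2\to0$. Set $a=R_j/s$, so that $f_S\in\F$ for $|S|\le s$ and $sa^2/32\ge\eps^2$. Since $2\beta\kappa=1+\kappa$,
\[
D_j\asymp(s\eps^2)^{-\kappa}=H(H/s)^\kappa,\qquad Ta^2\asymp h/s\le1,\qquad T\omega_j\asymp sh .
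\]
In particular $s\le D_j/2$ if $c$ is small. Lemma~\ref{lem:assouad} gives $\nu\gtrsim H(H/h)^\kappa$ when $h\ge1$, and $\nu\gtrsim H^{1+\kappa}/h^2$ when $h\le1$. This proves (ii).

\step{Step 4: Case (c).}
Take the largest $j$ with $R_j^2\ge32\eps^2$, and set $s=1$ and $a=R_j$. Then $D_j\ge e^{c'H}$ and $(1+2a^2)^T\le e^{Ch}$. Lemma~\ref{lem:assouad} gives $\nu\gtrsim e^{c'H-Ch}$, which proves (iii).\qed

\subsection{Proof of Example \ref{ex:barron}}

On the frequencies $2^j\le k<2^{j+1}$, the admissible coefficients contain, and are contained in, $\ell_1$ balls with radii of order $2^{j(1/2-\beta)}$. The upper entropy bound therefore follows as in case (b). The inner ball contains a $2^j$-dimensional Euclidean ball with radius of order $2^{-\beta j}$, which gives the lower entropy bound. So Theorem~\ref{thm:convex} applies.

For $h\ge1$, Step 3 above used only $T\omega\wedge1\le1$, and so it applies to the cosine basis as well. Thus $\alpha^2n^*$ equals $H(H/h)^\kappa$ up to logarithmic factors for $1\le h\le H$. Solving for $\eps$ gives the stated rate.\qed

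\section{Auxiliary Technical Details}\label{app:aux}

We use the following classical results. The constants in (F1)--(F4) are absolute.

\begin{enumerate}
\item[(F1)] \emph{Gaussian width} \citep[Chapter~3]{LT}. For a bounded set $S$ and a linear map $M$, we have $w(MS)\le\|M\|_{\mathrm{op}}w(S)$. The set $S$ can be covered by at most $\exp\{Cw(S)^2/\delta^2\}$ balls of radius $\delta$ (Sudakov's inequality). If $S$ is symmetric, then $\sup_{u\in S}|u|\le Cw(S)$, and the $L_q$ norm of $\sup_{u\in S}\ip\gamma u$ is at most $C\sqrt q\,w(S)$ for $q\ge1$.

\item[(F2)] \emph{Talagrand's inequality} \citep{Bousquet}. Let $\xi_1,\dots,\xi_T$ be i.i.d.\ centred random vectors with $|\xi_1|\le b$ and $\E\ip u{\xi_1}^2\le\sigma^2$ for all unit $u$. With probability at least $1-e^{-t}$, their average $\bar\xi$ satisfies $|\bar\xi|\le C(\E|\bar\xi|+\sigma\sqrt{t/T}+bt/T)$.

\item[(F3)] \emph{The $\ell$-position} of Figiel, Tomczak-Jaegermann and Pisier \citep[Theorems 2.5 and 3.11]{Pisier}. Let $K'\subset\R^k$ be a symmetric convex body with $\rho\Ball\subset K'\subset R\Ball$. There is an invertible linear map $M$ such that
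\[
\E\|\gamma\|_{MK'}\cdot w(MK')\le Ck\{1+\log(R/\rho)\},
\]
where $\|\cdot\|_{MK'}$ is the norm with unit ball $MK'$.

\item[(F4)] \emph{Entropy of the $\ell_1$ ball} \citep{Schutt}. The unit $\ell_1$ ball in $\R^D$ can be covered by $2^k$ Euclidean balls of radius $C\sqrt{\log(2D/k)/k}$ if $1\le k\le D$, and of radius $CD^{-1/2}2^{-k/D}$ if $k\ge D$.

\item[(F5)] \emph{H\"older balls} \citep[see][]{Lorentz}. The $L_2$ entropy of $\mathcal H$ at radius $\delta$ is of order $\delta^{-1/\beta}$. By Jackson's theorem, each member of $\mathcal H$ is within $O(m^{-\beta})$ of the span of the first $m$ trigonometric basis functions.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Start with $F_J=E$. For $j=J,\dots,1$, we split the space $F_j$, of dimension $k=2^jm$, into orthogonal halves $E_j$ and $F_{j-1}$. We then set $E_0=F_0$, for which $w(\Pi_0K)\le\eps\sqrt m$.

\step{Step 1: A Good Position.}
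Put $\rho=\eps2^{-j\beta}$. Let $K'\subset F_j$ be the sum of $\rho\Ball$ and the projection of $K$ onto $F_j$. Then $\rho\Ball\subset K'\subset2\eps\Ball$. Also $K'$ is covered by $2^k$ balls of radius $2\rho$, so $\operatorname{vol}(K')\le(4\rho)^k\operatorname{vol}(\Ball)$.

Take $M$ from (F3). By scaling and rotation invariance, we may assume that $M$ is positive definite with determinant one. Let $\theta$ be uniform on the unit sphere. Polar coordinates and Jensen's inequality give
\[
(4\rho)^k\ge\frac{\operatorname{vol}(MK')}{\operatorname{vol}(\Ball)}=\E\|\theta\|_{MK'}^{-k}\ge(\E\|\theta\|_{MK'})^{-k}.
\]
Thus $\E\|\gamma\|_{MK'}\gtrsim\sqrt k/\rho$, and (F3) yields
\begin{equation}\label{eq:position}
w(MK')\lesssim\sqrt k\,\rho\,(j+1).
\end{equation}

\step{Step 2: Half of the Eigenvalues Are Not Small.}
Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $M$. Since $\rho\Ball\subset K'$, we have $w(MK')\ge\rho\,\E|M\gamma|\gtrsim\rho(\sum_is_i^2)^{1/2}$. So \eqref{eq:position} gives $\sum_is_i^2\lesssim k(j+1)^2$. By the inequality of arithmetic and geometric means, $\prod_{i\le k/2}s_i\le\{C(j+1)\}^{k/2}$. The determinant is one, and hence
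\[
s_{k/2}^{\,k/2}\ge\prod_{i>k/2}s_i\ge\{C(j+1)\}^{-k/2}.
\]

\step{Step 3: The Split.}
Let $E_j$ be spanned by the first $k/2$ eigenvectors, and $F_{j-1}$ by the others. By Step 2, $\|\Pi_jM^{-1}\|_{\mathrm{op}}\lesssim j+1$. Then (F1) and \eqref{eq:position} give
\[
w(\Pi_jK)\le w(\Pi_jM^{-1}MK')\lesssim\sqrt k\,\rho\,(j+1)^2=\eps\sqrt m\;2^{j(1/2-\beta)}(j+1)^2 .\qedhere
\]
\end{proof}

\end{document}
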